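# CONVEX NEURAL NETWORKS OF POLYNOMIAL SIZE FOR THE REGULARIZED LIEB FUNCTIONAL AT FIXED PARTICLE NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-functional theory obtains ground-state energies by minimizing a convex functional of the electron density. After Moreau–Yosida regularization, this functional can be approximated on compact sets by convex ReLU networks built from supporting hyperplanes. We ask how far the size of such networks can be reduced. We fix the particle number, an explicit differentiable norm on $L^1\cap L^3$, and a sufficiently large compact set of densities with bounded height, kinetic energy and first moment. For regularization parameter $\varepsilon$ and error $\delta$, the canonical Lieb functional then requires $\exp(c(\varepsilon\delta)^{-3/2})$ hyperplanes. Nevertheless, it is approximated by a nonnegative, everywhere convex ReLU network whose size is polynomial in $1/(\varepsilon\delta)$, and polynomial size is necessary. If squared ReLU neurons are allowed, the network can also be made Fréchet differentiable. The construction is general. Whenever a ReLU network with at most exponential weights approximates a convex 1-Lipschitz function on the $d$-cube within $c(\delta/d)^3$, a convex ReLU network approximates it within $\delta$, with size polynomial in the original size, $d$ and $1/\delta$.

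## 1. INTRODUCTION

Density-functional theory (DFT) replaces the search for a many-electron wavefunction by a minimization over densities. In the formulation of Lieb [18], the functional to be minimized is convex and does not depend on the external potential. It is also discontinuous [16]. Kvaal, Ekström, Teale and Helgaker [15] showed that Moreau–Yosida regularization removes this defect without losing the ground-state energy.

Csirik, Laestadius and Oster [8] proposed to approximate the regularized functional by a neural network that inherits its positivity and convexity. They proved that a convex ReLU network achieves any error $\delta$ on any compact set $K$, and deduced an estimate for the energy. Their network is a maximum of supporting hyperplanes, one for each member of a fine cover of $K$. Its size is therefore governed by a covering number in an infinite-dimensional space. The question of this paper is whether exact convexity forces this cost.

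Earlier work does not answer it. Convex networks on Hilbert spaces are also constructed in [13]. The finite-dimensional bounds of [22] rest on hyperplanes and are exponential in the dimension. Efficient algorithms can be converted into small approximating networks [24, 14], but these need not be convex. Input-convex networks [1] ensure convexity through sign constraints on the weights. With ReLU activations they give linear extended formulations [11], and such formulations cannot in general approximate semidefinite programs at polynomial size [7].

Closest to our work are recent results on polytopes. Allowing subtraction can shorten extended formulations exponentially [6], and efficient exact optimization algorithms for families of polytopes yield small networks for their support functions [25]. These results start from a function that is already piecewise affine. A density functional is not of this kind, even after discretization. The missing step is to find a convex piecewise affine approximation that can be evaluated *exactly* and quickly, although it has exponentially many pieces. We show that every efficiently computable convex Lipschitz function has one. To our knowledge this is new.

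**Outline.** We first prove that exact convexity costs only a polynomial increase in size. We then construct convex networks of polynomial size for the regularized Lieb functional on all of $\mathbb R^3$, at fixed particle number. Finally, we show that polynomial size is necessary, and that the hyperplane construction needs exponential size however the hyperplanes are chosen.

## 2. PRELIMINARY NOTIONS

The letters $c,C$ denote positive absolute constants, while $C_N$ may depend on $N$. We write $\operatorname{poly}(\cdot)$ for a quantity bounded by a fixed polynomial in its arguments, and $|G|_K=\sup_K|G|$. Throughout, $Q=[-1,1]^d$, and Lipschitz constants on $Q$ refer to the Euclidean norm.

### 2.1. The regularized Lieb functional

For $N$ spinless electrons, let
$$H=-\sum_{j=1}^N\Delta_{x_j}+U,\qquad U=\sum_{j<k}\frac1{|x_j-x_k|}.$$
A *state* $\Gamma$ is a positive operator of trace one on the antisymmetric space $L^2_a(\mathbb R^{3N})$. It has density $\rho_\Gamma$ and energy $\mathcal E(\Gamma)=\operatorname{Tr}H\Gamma$. On $X=L^1(\mathbb R^3)\cap L^3(\mathbb R^3)$ and $X^*=L^\infty+L^{3/2}$, the canonical Lieb functional and the ground-state energy are
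$$F(\rho)=\inf_{\rho_\Gamma=\rho}\mathcal E(\Gamma),\qquad E_N(v)=\inf_{\rho\in X}\,[F(\rho)+\langle v,\rho\rangle].$$
The Hoffmann-Ostenhof inequality $\int|\nabla\sqrt{\rho_\Gamma}|^2\le\mathcal E(\Gamma)$ [12], together with the Cauchy–Schwarz and Sobolev inequalities, gives
$$\|\nabla\rho_\Gamma\|_1\le2\sqrt{N\mathcal E(\Gamma)},\qquad\|\rho_\Gamma\|_3\le C\mathcal E(\Gamma).\tag{1}$$

The regularization of [8] uses an equivalent, strictly convex, Gâteaux differentiable norm, supplied by an abstract renorming theorem. We fix an explicit one:
$$\|\rho\|^2=\mathfrak a(\rho)^2+\|\rho\|_2^2+\|\rho\|_3^2,\qquad\mathfrak a(\rho)=\int_{\mathbb R^3}\sqrt{\rho(x)^2+w(x)^2\|\rho\|_2^2}\,dx,\tag{2}$$
where $w(x)=e^{-|x|}$. It is equivalent to the usual norm because $\|\rho\|_1\le\mathfrak a(\rho)\le\|\rho\|_1+8\pi\|\rho\|_2$. The Hilbertian term makes it strictly convex. Dominated convergence gives Gâteaux differentiability at every $\rho\ne0$. We denote the dual norm by $\|\cdot\|_*$ and put
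$$F^\varepsilon(\rho)=\inf_\Gamma\Big[\mathcal E(\Gamma)+\frac1{2\varepsilon}\|\rho-\rho_\Gamma\|^2\Big].\tag{3}$$
This functional is nonnegative, convex and continuous. We never need the infimum to be attained.

For $R\ge1$, we approximate it on
$$K_R=\Big\{0\le\rho\le R:\ \int\rho=N,\ \ \int|\nabla\sqrt\rho|^2\le R,\ \ \int|x|\rho\le R\Big\}.$$
This set is convex. It is compact in $L^1$ by Rellich's theorem and tightness, and hence in $X$ by the uniform bound. Every bounded, exponentially decaying ground-state density lies in some $K_R$.

### 2.2. Neural networks

A *network of size $S$* on a normed space $Y$ consists of neurons and an output,
$$z_j(u)=g_j\Big(\langle a_j,u\rangle+b_j+\sum_{i<j}w_{ji}z_i(u)\Big),\qquad\mathcal{NN}(u)=\langle a_0,u\rangle+b_0+\sum_{j=1}^Sw_{0j}z_j(u),$$
where $1\le j\le S$ and $a_0,\dots,a_S\in Y^*$. It is a *ReLU network* if every activation is $g_j(t)=t_+$. We call it *smooth* if every activation is $t_+$ or $t_+^2$ and the output has a Lipschitz Fréchet derivative. We call it *convex* if the output is convex on all of $Y$. No sign condition is imposed on the weights.

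### 2.3. Circuits and convex minimization

A function $f:Q\to\mathbb R$ has *evaluation cost* $T$, where $T\ge1$ is nondecreasing, if for every $p$ some Boolean circuit with at most $T(p)$ gates computes $f$ within $2^{-p}$ on $2^{-p}\mathbb Z^d\cap Q$. Polynomial-time algorithms give circuits of polynomial size, also when they use stored constants or call other circuits [2, Chapter 6]. We use the following consequence of the ellipsoid method.

**Theorem 2.1** ([10, Section 4.3]). *Let $B\subset\mathbb R^m$ be a compact convex set lying between the centered balls of radii $2^{-q}$ and $2^q$. Let $g:B\to\mathbb R$ be convex, with supremum norm and Lipschitz constant at most $2^q$. A deterministic algorithm finds a point of $B$ at which $g$ is within $2^{-q}$ of its minimum. It uses $\operatorname{poly}(m,q)$ steps, membership tests for $B$, and evaluations of $g$ with error $2^{-\operatorname{poly}(m,q)}$.*

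## 3. MAIN RESULTS

All proofs are deferred to Section 4.

### 3.1. Convexity at polynomial cost

Our first result replaces the covering number in the proof of [8, Theorem 3.3] by the cost of evaluating the function.

**Theorem 3.1.** *Let $b\ge1$ be an integer. Let $f:Q\to\mathbb R$ be convex, with supremum norm and Lipschitz constant at most $2^b$ and with evaluation cost $T$. Then there is a convex ReLU network on $\mathbb R^d$ of size at most $p\,T(p)$, where $p=\operatorname{poly}(d,b)$, such that*
$$f-2^{-b}\le\mathcal{NN}\le f\quad\text{on }Q.$$
*There is also a smooth convex network with the same bounds.*

The ReLU network still represents a maximum of exponentially many hyperplanes. Their slopes form a lattice whose spacing decreases geometrically from one coordinate to the next. Their heights are perturbed at random on each of these scales. At every input, only polynomially many partial slopes then remain competitive at each scale, so the network can find the highest hyperplane one coordinate at a time. The search is modeled on nearest-plane rounding [3], and the perturbation is in the spirit of the isolation lemma [21].

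Theorem 3.1 asks for values of $f$ to high precision. The next result needs only one coarse approximation, which may be nonconvex.

**Theorem 3.2.** *Let $0<\delta\le\frac12$, and let $f:Q\to\mathbb R$ be convex and 1-Lipschitz with $f(0)=0$. Suppose that a ReLU network of size $S\ge1$, with all weights and biases bounded by $2^S$, approximates $f$ on $Q$ within $c(\delta/d)^3$. Then there is a convex ReLU network of size at most $(Sd/\delta)^C$ with $f-\delta\le\mathcal{NN}\le f$ on $Q$. There is also a smooth convex network with the same bounds.*

Thus a family of such functions that has networks of size $\operatorname{poly}(d,1/\delta)$ with these weight bounds also has convex networks of size $\operatorname{poly}(d,1/\delta)$.

### 3.2. Approximation of the regularized Lieb functional

**Theorem 3.3.** *Let $N\ge1$, $R\ge1$ and $0<\varepsilon,\delta\le1$. There is a nonnegative convex ReLU network on $X$ of size at most*
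$$C_N\Big(\frac R{\varepsilon\delta}\Big)^{CN}$$
*such that $F^\varepsilon-\delta\le\mathcal{NN}\le F^\varepsilon$ on $K_R$. It depends on the density only through its averages over finitely many cubes. There is also a smooth network with all these properties.*

The smooth network is positive, convex and differentiable at once, as sought in [8] for Kohn–Sham calculations. The theorem also holds for the non-interacting functional, by dropping $U$ from the proof. The energy estimate of [8, Theorem 3.7] follows for the canonical energy, with a definite sign.

**Corollary 3.4.** *Let $\mathcal{NN}$ be either network of Theorem 3.3, and put $E_{\mathcal{NN}}(v)=\inf_{\rho\in K_R}[\mathcal{NN}(\rho)+\langle v,\rho\rangle]$. If $v\in X^*$ has a ground-state density in $K_R$, then*
$$0\le E_N(v)-E_{\mathcal{NN}}(v)\le\frac\varepsilon2\|v\|_*^2+\delta.$$

*Remark 1.* Multiplying $\varepsilon$ by a constant gives this estimate in any other equivalent norm, still with a network of polynomial size.

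### 3.3. Lower bounds

**Theorem 3.5.** *There are $c_0,c>0$ such that the following holds for every $N$, every $R\ge R_0(N)$, and all $0<\varepsilon,\delta\le1$ with $\varepsilon\delta\le c_0$. Suppose that $|G-F^\varepsilon|_{K_R}\le\delta$.*

- (i) *If $G$ is a network with arbitrary activations, convex or not, then its size is at least $c(\varepsilon\delta)^{-3/2}$.*
- (ii) *If $G$ is a maximum of $M$ affine functionals, then $M\ge\exp(c(\varepsilon\delta)^{-3/2})$.*

For fixed $N$ and $R\ge R_0(N)$, the smallest convex ReLU network therefore has size $(\varepsilon\delta)^{-\Theta(1)}$. This is polynomial in the *logarithm* of the size of the best hyperplane construction. The same holds in the truncated setting of [15], which is also considered in [8]. There the exponent in (ii) is exact.

**Proposition 3.6.** *Let $\Lambda$ be a cube. Replace $X$ by $L^2(\Lambda)$ with its Hilbert norm, and restrict (3) and $K_R$ to densities vanishing outside $\Lambda$. Then Theorems 3.3 and 3.5 hold with constants that also depend on $\Lambda$. Moreover, $\exp(C_{R,\Lambda}(\varepsilon\delta)^{-3/2})$ supporting hyperplanes suffice for error $\delta$ on $K_R$.*

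*Remark 2.* The exponents $3/2$ and $CN$ do not match, and we do not determine the optimal one. The bound is not polynomial in $N$; see [23] for a related hardness result. We do not treat the grand-canonical functional of [8], whose states may contain arbitrarily many electrons. Finally, our networks are deep, and we make no claim about finding them by training.

## 4. PROOFS

### 4.1. Proof of Theorem 3.1

The main step is to construct hyperplanes whose nearly maximal members can be listed quickly.

**Lemma 4.1.** *Let $f$ be as in Theorem 3.1. There are $p=\operatorname{poly}(d,b)$, powers of two $\gamma,\omega\in[2^{-p},2^{-b-2}]$, and a finite set $\mathcal L$ of affine functions whose coefficients have at most $p$ binary digits, such that $G_0=\max_{\ell\in\mathcal L}\ell$ has the following properties.*

- (i) *$|G_0-f|_Q\le2^{-b-2}$.*
- (ii) *A circuit with at most $p\,T(p)$ gates assigns to each $q\in\mathcal G=\omega\mathbb Z^d\cap3Q$ a nonempty set $\mathcal L(q)\subset\mathcal L$ of at most $p$ elements. If $|y-q|_\infty\le\omega$, then $\mathcal L(q)$ contains every $\ell\in\mathcal L$ with $\ell(y)\ge G_0(y)-\gamma$.*

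*Proof. Step 1: Regularization.* Let $\mu$ be the largest power of two with $\mu(4^b+d)\le2^{-b-2}$. In particular, $\mu\le2^{-5}$. Put
$$\phi(z)=\max_{x\in Q}\Big[z\cdot x-f(x)-\frac\mu2|x|^2\Big]+\frac\mu2|z|^2.$$
The first term is the conjugate of a $\mu$-strongly convex function on $Q$. Hence $\phi$ is $\mu$-strongly convex, its gradient is $2/\mu$-Lipschitz, and $\nabla\phi(z)\in Q+\mu z$.

For $u\in\mathbb R^k$, $0\le k\le d$, and $y\in3Q$, let
$$W_u(y)=\max\{z\cdot y-\phi(z):(z_1,\dots,z_k)=u\}.$$
By the minimax theorem,
$$W_u(y)=\min_{x\in Q}\Big[f(x)+\frac\mu2|x|^2+\sum_{i\le k}\Big(u_i(y_i-x_i)-\frac\mu2u_i^2\Big)+\frac1{2\mu}\sum_{i>k}(y_i-x_i)^2\Big].\tag{4}$$
Taking $k=0$ and using the Lipschitz bound on $f$, we obtain
$$f-\tfrac12\mu4^b\le W_\emptyset\le f+\tfrac12\mu d\quad\text{on }Q.\tag{5}$$

Let $u\in\mathbb R^{k-1}$, let $z$ attain $W_u(y)$, and set $t^*=t^*(u,y)=z_k$. Since $\partial_k\phi(z)=y_k$, we have $|t^*|\le4/\mu$. The function $t\mapsto W_{(u,t)}(y)$ is $\mu$-strongly concave, being a partial maximum of such a function. It is maximal at $t^*$. Changing only the $k$-th coordinate of $z$ gives
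$$W_u(y)-\mu^{-1}(t-t^*)^2\le W_{(u,t)}(y)\le W_u(y).\tag{6}$$

*Step 2: A tree of slopes.* Define a spacing, a perturbation size and a tolerance by
$$h_k=\mu^{2k},\qquad s_k=\mu h_k^2,\qquad e_k=\mu^2s_k.$$
Note that $e_{k-1}=h_k^2/\mu$ and $s_k=\mu^2e_{k-1}$. Let $Z_k$ consist of the points $u\in h_1\mathbb Z\times\dots\times h_k\mathbb Z$ with $|u|_\infty\le5/\mu$, and let $Z_0=\{\emptyset\}$. Given functions $r_k:Z_k\to[0,1)$, to be chosen in Step 3, define the score of $u\in Z_k$ and the best score by
$$V_u(y)=W_u(y)+\sum_{j\le k}s_jr_j(u_1,\dots,u_j),\qquad M_k(y)=\max_{u\in Z_k}V_u(y).$$
Rounding $t^*$ to $h_k\mathbb Z$ in (6) yields
$$M_{k-1}-\tfrac14e_{k-1}\le M_k\le M_{k-1}+s_k.\tag{7}$$
Consider the sets of nearly optimal nodes
$$A_k(y)=\{u\in Z_k:V_u\ge M_k-e_k\},\qquad A_k'(y)=\{u\in Z_k:V_u\ge M_k-\tfrac12e_k\}.$$
We claim that
$$(u,t)\in A_k(y)\quad\Longrightarrow\quad u\in A'_{k-1}(y)\ \text{ and }\ |t-t^*(u,y)|<3h_k.\tag{8}$$
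Indeed, by (6) and (7),
$$V_u\ge V_{(u,t)}-s_k\ge M_{k-1}-(\tfrac14+\mu^4+\mu^2)e_{k-1},$$
which proves the first assertion. Suppose next that $t\ge t^*+3h_k$, and let $t'$ be the point of $h_k\mathbb Z$ in $[t^*,t^*+h_k)$. Strong concavity gives
$$W_{(u,t)}\le W_{(u,t')}-\frac\mu2(t-t')^2<W_{(u,t')}-2s_k.$$
Hence $V_{(u,t)}<M_k-s_k$, a contradiction. The case $t\le t^*-3h_k$ is symmetric.

*Step 3: Few nodes are nearly optimal.* Set $\gamma=e_d/4$, and let $\omega$ be the largest power of two not exceeding $\mu e_d/(80d)$. Let $n$ be the least integer with $2^n>d|\mathcal G|$. Then $n=O(d^2\log(1/\mu))$.

Choose a prime $\pi\ge\max\{|Z_d|,\mu^{-2}\}$ with $\operatorname{poly}(d,b)$ digits, and number each $Z_k$ lexicographically by residues modulo $\pi$. Let $\pi r_k(u)\in\{0,\dots,\pi-1\}$ be the value at $u$ of a uniformly random polynomial of degree at most $n$ over $\mathbb F_\pi$. The polynomials are independent for different $k$. By interpolation, the values of $r_k$ at any $n+1$ distinct nodes are independent and uniform.

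Fix $q\in\mathcal G$ and $k$, and condition on $r_1,\dots,r_{k-1}$. Suppose that $|A_{k-1}(q)|\le n$. By (8), $A_k(q)$ lies in a set of at most $6n$ nodes that does not depend on $r_k$. If $|A_k(q)|>n$, then $n+1$ of these nodes have scores within $e_k$ of one another. Given the value of $r_k$ at the first of them, each of the other $n$ values must fall in a prescribed interval of length $2e_k/s_k=2\mu^2$. Therefore
$$\mathbb P\big(|A_{k-1}(q)|\le n<|A_k(q)|\big)\le2^{6n}(3\mu^2)^n\le2^{-n}.$$
A union bound over $k$ and $q$ shows that the polynomials can be chosen so that
$$|A_k(q)|\le n\quad\text{for all }0\le k\le d\text{ and all }q\in\mathcal G.\tag{9}$$
We fix such a choice and store its coefficients in the circuit.

*Step 4: The search.* By (4) and Theorem 2.1, scores can be computed within $2^{-\operatorname{poly}(d,b)}$ using $\operatorname{poly}(d,b)$ steps and evaluations of $f$. The evaluation points can be rounded because $f$ is Lipschitz. Applying Theorem 2.1 again, to the strongly convex function $t\mapsto-W_{(u,t)}(q)$, locates $t^*(u,q)$ within $h_k$.

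Given $q\in\mathcal G$, start from the list $L_0=\{\emptyset\}$. For each $u\in L_{k-1}$, form the at most nine candidates $(u,t)\in Z_k$ with $t$ within $4h_k$ of the computed value of $t^*$. Compute all their scores within $e_k/5$. Let $L_k$ consist of the $n$ best candidates, or of all candidates if there are fewer.

We show by induction that $L_k\supset A'_k(q)$. By (8), every member of $A'_k(q)$ is a candidate. Any candidate ranked at least as high as such a member has true score at least $M_k-\frac12e_k-\frac25e_k$, so it belongs to $A_k(q)$. By (9) there are at most $n$ such candidates, and the member is kept.

*Step 5: The hyperplanes.* For $z\in Z_d$ we have $V_z(y)=z\cdot y+V_z(0)$. Let $\beta_z$ be the value of $V_z(0)$ computed within $e_d/16$ by a fixed deterministic procedure. In particular, $\beta_z$ depends only on $z$. Put
$$\ell_z(y)=z\cdot y+\beta_z,\qquad\mathcal L=\{\ell_z:z\in Z_d\},\qquad\mathcal L(q)=\{\ell_z:z\in L_d\}.$$
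Summing (7) gives $|G_0-W_\emptyset|_Q\le\mu^3$, so (i) follows from (5).

If $|y-q|_\infty\le\omega$, then for all $z\in Z_d$,
$$|\ell_z(y)-V_z(q)|\le e_d/16+5d\omega/\mu\le e_d/8.$$
Thus $\ell_z(y)\ge G_0(y)-\gamma$ implies $z\in A'_d(q)\subset L_d$. This proves (ii). $\square$

It remains to pass from grid points to real inputs without any error, since an arbitrarily small error could destroy convexity. We use bit extraction [4] on shifted grids, a device familiar from [19]. See [25] for exact simulation in the setting of polytopes.

*Proof of Theorem 3.1. Step 1: Two maxima.* For a finite family $a=(a_i)$ of reals, let $\mathfrak m(a)=\max_ia_i$ in the ReLU case. In the smooth case, take the function underlying sparsemax [20],
$$\mathfrak m(a)=\max\Big\{\sum_i\lambda_ia_i-\frac\gamma2\sum_i\lambda_i^2:\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
It has a Lipschitz gradient, being conjugate to a strongly convex function. The optimal weights are $\lambda_i=(a_i-\tau)_+/\gamma$, and
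$$\tau=\max_k\frac{a_{(1)}+\dots+a_{(k)}-\gamma}k,\qquad\mathfrak m(a)=\tau+\frac1{2\gamma}\sum_i(a_i-\tau)_+^2,$$
where $a_{(1)}\ge a_{(2)}\ge\cdots$ are the sorted entries. Sorting needs only pairwise maxima and minima. So in both cases $\mathfrak m$ has a network of size polynomial in the number of entries.

In both cases $\mathfrak m$ is convex, 1-Lipschitz in the supremum norm, and within $\gamma$ of the maximum. Deleting entries cannot increase it. Deleting entries smaller than $\max_ia_i-\gamma$ leaves it unchanged; in the smooth case this holds because $\tau\ge\max_ia_i-\gamma$.

*Step 2: The target.* Choose $D=2^{\operatorname{poly}(d,b)}\ge1$ such that $|\ell(y)|\le D\max\{1,|y|_\infty\}$ for all $\ell\in\mathcal L$. Let $\mathcal O$ consist of the $2d$ affine functions $4D(\pm2y_i-3)$, and put
$$G(y)=\mathfrak m\big((\ell(y))_{\ell\in\mathcal L},\,(o(y))_{o\in\mathcal O}\big).\tag{10}$$
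Then $G$ is convex on $\mathbb R^d$, and has a Lipschitz gradient in the smooth case. On $Q$ the entries from $\mathcal O$ can be deleted, so $|G-f|_Q\le2^{-b-1}$.

Let $\bar y$ be $y$ with each coordinate clipped to $[-2,2]$. Outside $2Q$, the largest entry from $\mathcal O$ exceeds every $\ell(y)$ and every $\ell(\bar y)$ by more than $\gamma$. Hence (10) remains valid on all of $\mathbb R^d$ with $\ell(\bar y)$ in place of $\ell(y)$. It suffices to represent $G$ exactly and to subtract $2^{-b-1}$.

*Step 3: Simulating the circuit.* Let $m=\log_2(8/\omega)$. A string $\xi\in\{0,1\}^{d\times m}$ encodes the point $q$ with $q_i=-2+8\sum_l2^{-l}\xi_{il}$. We replace $q$ by $0$ if it lies outside $3Q$. Put
$$\Phi(\xi,y)=\mathfrak m\big((\ell(\bar y))_{\ell\in\mathcal L(q)},\,(o(y))_{o\in\mathcal O}\big).$$
The list is padded to a fixed length with the constant $-4D$, which does not affect $\mathfrak m$. By Lemma 4.1(ii),
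$$\Phi(\xi,y)\le G(y),\quad\text{with equality if }|q-\bar y|_\infty\le\omega.\tag{11}$$

On bits, negation is $1-\alpha$ and conjunction is $(\alpha+\alpha'-1)_+$. The product of a bit $\alpha$ with $t=\bar y_i+2\in[0,4]$ is $(t-4(1-\alpha))_+$. Thus a ReLU network computes the binary digits of the listed hyperplanes, and then the numbers $\ell(\bar y)$. This gives a network for $\Phi$ of size $\operatorname{poly}(d,b)\,T(p)$.

The same network extends $\Phi$ to real $\xi$. The variable $\xi$ enters only through a ReLU network followed by $\mathfrak m$. So the extension is Lipschitz in $\xi$ for the $\ell^1$ norm, with a constant $L$ independent of $y$.

*Step 4: Extracting the bits.* Let $\nu=2^{-m}/(d+1)$. Let $\vartheta$ be the piecewise linear ramp that vanishes below $\frac12-\nu$ and equals one above $\frac12$. For $0\le j\le d$ and each coordinate $i$, run the recursion
$$t_0=\frac{\bar y_i+2}8+j\nu,\qquad\xi^j_{il}=\vartheta(t_{l-1}),\qquad t_l=2t_{l-1}-\xi^j_{il}\qquad(1\le l\le m).$$
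It returns the first $m$ binary digits of $t_0$, unless $t_0\in2^{-m}\mathbb Z+(-\nu,0)$. For each coordinate, this exception occurs for at most one $j$. Hence some $j$ has no exceptional coordinate. For this $j$, the string $\xi^j$ is Boolean and encodes a point $q$ with $|q-\bar y|_\infty\le\omega$.

We conclude that
$$G(y)=\max_{0\le j\le d}\Big[\Phi(\xi^j,y)-L\sum_{i,l}\min\{\xi^j_{il},1-\xi^j_{il}\}\Big].$$
Indeed, each bracket is at most the value of $\Phi$ at a Boolean string nearest to $\xi^j$, hence at most $G(y)$ by (11). For the index $j$ just found, it equals $G(y)$. After enlarging $p$, the right-hand side is a network of the required size. $\square$

### 4.2. Proof of Theorem 3.2

We use randomized smoothing, as in [9], to construct an exactly convex function to which Theorem 3.1 applies. Put $\eta=c(\delta/d)^3$. Let $s$ and $h$ be the largest powers of two with $s\le\delta/(16\sqrt d)$ and $h\le\eta/d^2$. For small $c$ we have $h\le s$.

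Round the parameters of the given network to $\operatorname{poly}(S,d,1/\delta)$ digits. Since they are bounded by $2^S$, this changes its output on $Q$ by at most $\eta$. We can thus compute in polynomial time numbers $a(q)$, for $q\in h\mathbb Z^d\cap Q$, with $|a(q)-f(q)|\le2\eta$.

Let $\theta:\mathbb R\to[0,1]$ be a 1-periodic $C^3$ spline that vanishes near $\mathbb Z$ and equals one at distance at least $h$ from $\mathbb Z$. We obtain it by rescaling a fixed rational spline, so $|\theta^{(j)}|\le Ch^{-j}$ for $j\le3$. Define
$$\psi(x)=a(h\lfloor x/h\rfloor)\prod_{i=1}^d\theta(x_i/h),\qquad x\in Q.$$
Then $\psi$ is $C^3$, and its partial derivatives of order at most three are bounded by $\operatorname{poly}(d/\delta)$. With $E=h\mathbb Z+[-h^2,h^2]$, the bound $|f|\le\sqrt d$ gives
$$|\psi(x)-f(x)|\le3\eta+\sqrt d\sum_{i=1}^d\mathbf 1_E(x_i).$$

Let $\kappa(\xi)=\prod_is^{-1}\kappa_1(\xi_i/s)$, where $\kappa_1$ is a fixed smooth probability density supported in $(-1,1)$. An interval of length $2s$ meets $E$ in measure at most $8sh$. Placing the derivatives on $\kappa$, we obtain for $|\alpha|\le2$
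$$|\partial^\alpha(\psi*\kappa-f*\kappa)|\le C(\eta+d^{3/2}h)s^{-|\alpha|}\le C\eta s^{-2}\quad\text{on }(1-s)Q.\tag{12}$$

Draw $\xi_1,\dots,\xi_M$ independently from $\kappa$, and put $\psi_M(x)=M^{-1}\sum_j\psi(x-\xi_j)$. Apply Hoeffding's inequality to the derivatives of order at most two, on a grid of mesh $1/\operatorname{poly}(d/\delta)$. This grid has $\exp(\operatorname{poly}(d/\delta))$ points, and the third derivatives control the error between them. So for some $M=\operatorname{poly}(d/\delta)$ there is a sample with
$$|\partial^\alpha(\psi_M-\psi*\kappa)|\le\eta\quad\text{on }(1-s)Q,\qquad|\alpha|\le2.\tag{13}$$
Rounding the sample towards zero, to polynomially many digits, preserves (13) with $2\eta$ in place of $\eta$.

The function $f*\kappa$ is convex on $(1-s)Q$. By (12) and (13), the Hessian of $\psi_M$ is therefore bounded below by $-Cd\eta s^{-2}$. For a power of two $\lambda$ of order $d\eta s^{-2}$, the function
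$$\tilde f(y)=\psi_M((1-s)y)+\lambda|y|^2$$
is convex on $Q$. If $c$ is small enough,
$$|\tilde f-f|_Q\le2s\sqrt d+Cd^2\eta s^{-2}\le\delta/4.$$
Moreover, $\tilde f$ can be evaluated in exact rational arithmetic, so it has evaluation cost $T(p)=\operatorname{poly}(S,d,1/\delta,p)$. Apply Theorem 3.1 to $\tilde f$, with $b=O(\log(d/\delta))$ large enough that $2^{-b}\le\delta/2$, and subtract $\delta/4$. $\square$

### 4.3. Proofs of Section 3.2

We first reduce (3) to a finite-dimensional convex problem. Put $A=R/(\varepsilon\delta)$. In this subsection, $O(t)$ denotes a quantity bounded in modulus by $C_NA^Ct$.

Let $h$ be a small power of two, and let $\Lambda_h=(-1/h,1/h)^3$. Let $P$ average a function over the cubes of the grid $h\mathbb Z^3$ inside $\Lambda_h$, and set it to zero outside. We identify the range of $P$ with $\mathbb R^d$, where $d=8h^{-6}$. On it, define $\|\cdot\|_{(h)}$ by (2), with $w$ replaced by its average on each grid cube of $\mathbb R^3$. Jensen's inequality and the bound $w(x)\le e^{|x-x'|}w(x')$ give
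$$\|P\zeta\|_{(h)}\le\|\zeta\|,\qquad\|P\zeta\|\le e^{2h}\|P\zeta\|_{(h)},\qquad\|\zeta(\cdot-a)\|\le e^{|a|}\|\zeta\|.\tag{14}$$

Let $\mathcal H_h$ be spanned by the Slater determinants of Dirichlet eigenfunctions of $\Lambda_h$ with total kinetic energy at most $h^{-6}$. Then $\dim\mathcal H_h\le(Ch^{-12})^N$. Define
$$f(y)=\min_{\Gamma\text{ state on }\mathcal H_h}\Big[\mathcal E(\Gamma)+\frac1{2\varepsilon}\|y-P\rho_\Gamma\|_{(h)}^2\Big].\tag{15}$$

**Lemma 4.2.** *If $h\le C_N^{-1}A^{-C}$, then $|f(P\rho)-F^\varepsilon(\rho)|\le\delta/8$ for all $\rho\in K_R$.*

*Proof.* Fix $\rho\in K_R$. Comparison with any fixed state of finite energy gives $F^\varepsilon(\rho)=O(1)$. Take $\Gamma$ within $h$ of the infimum in (3), and write $\sigma=\rho_\Gamma$ and $\zeta=\rho-\sigma$. Then $\mathcal E(\Gamma)=O(1)$ and $\|\zeta\|=O(1)$.

*Step 1: Localization.* Choose smooth functions with $\chi^2+\bar\chi^2=1$ and gradients bounded by $Ch$, such that $\chi=1$ for $|x|\le1/(4h)$ and $\chi=0$ for $|x|\ge1/(2h)$. We use geometric localization [17]. For $0\le n\le N$, let
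$$\Gamma_n=\binom Nn\operatorname{Tr}_{n+1,\dots,N}(J_n\Gamma J_n),\qquad J_n=\chi^{\otimes n}\otimes\bar\chi^{\otimes(N-n)}.$$
These are positive fermionic operators whose traces sum to one. Their total one-body density matrix is that of $\Gamma$ multiplied on both sides by $\chi$. Their total pair density is that of $\Gamma$ multiplied by $\chi(x)^2\chi(x')^2$. By the IMS formula, their total energy is at most $\mathcal E(\Gamma)+CNh^2$.

Fix $N$ normalized smooth functions with disjoint compact supports in $\{3/4<|x|<1\}$. Let $\varphi_1,\dots,\varphi_N$ be their normalized dilates by $1/h$. Complete each $\Gamma_n$ to $N$ particles by the exterior product with $\varphi_{n+1},\dots,\varphi_N$, and sum over $n$. The supports are separated by distances of order $1/h$. We therefore obtain a state $\Gamma'$ in $\Lambda_h$ with
$$\mathcal E(\Gamma')\le\mathcal E(\Gamma)+C_Nh,\qquad\rho_{\Gamma'}=\chi^2\sigma+\tau,$$
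where $0\le\tau\le C_Nh^3$ and $\int\tau=\int\bar\chi^2\sigma$.

Now $\rho-\rho_{\Gamma'}=\chi^2\zeta-\tau+\bar\chi^2\rho$. The definition of $K_R$ gives $\|\bar\chi^2\rho\|_1=O(h)$ and $\|\bar\chi^2\rho\|=O(h^{1/3})$. For $p=2,3$ we have $\|\chi^2\zeta-\tau\|_p\le\|\zeta\|_p+O(h)$. Finally,
$$\mathfrak a(\chi^2\zeta-\tau)\le\mathfrak a(\chi^2\zeta)+\int\bar\chi^2|\zeta|+O(h)\le\mathfrak a(\zeta)+\|\zeta\|_2\int_{|x|>1/(4h)}w+O(h).$$
Hence $\|\rho-\rho_{\Gamma'}\|\le\|\zeta\|+O(h^{1/3})$.

*Step 2: Projection.* Let $\Pi$ be the orthogonal projection onto $\mathcal H_h$. For antisymmetric $\Psi\in H^1_0(\Lambda_h^N)$,
$$\|\nabla\Pi\Psi\|_2\le\|\nabla\Psi\|_2,\qquad\|\Psi-\Pi\Psi\|_2\le h^3\|\nabla\Psi\|_2.$$
Hardy's inequality gives $\|U\Psi\|_2\le C_N\|\nabla\Psi\|_2$, and so
$$|\langle\Psi,U\Psi\rangle-\langle\Pi\Psi,U\Pi\Psi\rangle|\le C_Nh^3\|\nabla\Psi\|_2^2.$$
Average these estimates over the eigenfunctions of $\Gamma'$. The state $\Gamma''=\Pi\Gamma'\Pi/\operatorname{Tr}(\Pi\Gamma')$ then satisfies
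$$\mathcal E(\Gamma'')\le\mathcal E(\Gamma')+O(h^3),\qquad\|\rho_{\Gamma''}-\rho_{\Gamma'}\|_1=O(h^3).$$
Since $P:L^1\to X$ has norm at most $Ch^{-2}$, inserting $\Gamma''$ in (15) and using (14) yields
$$f(P\rho)\le F^\varepsilon(\rho)+O(h^{1/3}).\tag{16}$$

*Step 3: The reverse inequality.* Now let $\Gamma$ attain $f(P\rho)$, and write $\sigma=\rho_\Gamma$. By (16), $\|P\rho-P\sigma\|_{(h)}=O(1)$. Let $\kappa_s$ be a standard mollifier of radius $s=h^{1/4}$. Averaging the translates of $\Gamma$ gives a state of the same energy with density $\sigma*\kappa_s$. We have
$$\rho-\sigma*\kappa_s=(P\rho-P\sigma)*\kappa_s+(\rho-\rho*\kappa_s)+(\rho-P\rho)*\kappa_s+(P\sigma-\sigma)*\kappa_s.$$
By (14), the first term has norm at most $e^{s+2h}\|P\rho-P\sigma\|_{(h)}$.

The second and third terms are bounded by $R$. Their $L^1$ norms are $O(s)$ and $O(h)$, by the gradient and moment bounds on $\rho$. Their norms in $X$ are thus $O(h^{1/12})$.

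Since $\sigma$ is supported in $\Lambda_h$, the map $P$ moves its mass by at most $\sqrt3h$. The last term therefore has norm at most $CNh(\|\nabla\kappa_s\|_1+\|\nabla\kappa_s\|_3)=O(h^{1/4})$.

Consequently $F^\varepsilon(\rho)\le f(P\rho)+O(h^{1/12})$. Together with (16), this proves the lemma. $\square$

*Proof of Theorem 3.3.* Take the largest $h$ allowed by Lemma 4.2. The objective in (15) is jointly convex in $(y,\Gamma)$, so $f$ is convex. For $|y|_\infty\le R$, the objective and its Lipschitz constants in $y$ and $\Gamma$ are at most $C_NA^{CN}$.

The states on $\mathcal H_h$ form a convex body in the affine space of Hermitian matrices of trace one. In the Hilbert–Schmidt norm, this body lies between the balls of radii $1/\dim\mathcal H_h$ and $1$ about the normalized identity. Membership is decided by Gaussian elimination.

The objective is an explicit expression involving arithmetic operations, absolute values and roots. Its constants are $\varepsilon$, integrals of $w$, and the matrix elements of $H$ and of the cube averages of the density. We store them in the circuit to the required precision. By Theorem 2.1, the function $y\mapsto f(Ry)$ on $Q$ has evaluation cost $\operatorname{poly}(C_NA^{CN},p)$.

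Theorem 3.1 now gives a convex network $G$ of size at most $C_NA^{CN}$ with $f(Ry)-\delta/4\le G(y)\le f(Ry)$ on $Q$. For $\rho\in K_R$ we have $P\rho/R\in Q$. Hence $G_1(\rho)=G(P\rho/R)-\delta/8$ satisfies
$$F^\varepsilon-\delta/2\le G_1\le F^\varepsilon\quad\text{on }K_R.$$
In the ReLU case, compose $G_1$ with $t\mapsto t_+$. In the smooth case, compose it with $t\mapsto(t_+^2-(t-\delta)_+^2)/(2\delta)$, which has a bounded Lipschitz derivative. Both functions are nonnegative, convex and nondecreasing, and lie between $t_+-\delta/2$ and $t_+$. Since $F^\varepsilon\ge0$, the resulting network has all the stated properties. $\square$

*Proof of Corollary 3.4.* If $\rho_v\in K_R$ is a ground-state density, then $\mathcal{NN}(\rho_v)\le F^\varepsilon(\rho_v)\le F(\rho_v)$. Thus $E_{\mathcal{NN}}(v)\le E_N(v)$. Conversely, (3) gives for every $\rho\in X$
$$F^\varepsilon(\rho)+\langle v,\rho\rangle\ge E_N(v)+\inf_{t\ge0}\Big[\frac{t^2}{2\varepsilon}-t\|v\|_*\Big]=E_N(v)-\frac\varepsilon2\|v\|_*^2.$$
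It remains to use $\mathcal{NN}\ge F^\varepsilon-\delta$ on $K_R$. $\square$

### 4.4. Proof of Theorem 3.5

A state of bounded energy cannot follow a rapidly oscillating density. We use this to show that $F^\varepsilon$ is curved in many directions.

Fix $\rho_0$ with $\sqrt{\rho_0}\in C_c^\infty(\mathbb R^3)$, $\int\rho_0=N$ and $\rho_0=\frac12$ on $[0,1]^3$. Fix $\varphi=\partial_1\Theta$ with $\Theta\in C_c^\infty((0,1)^3)$ and $\|\varphi\|_2=1$. For a constant $\alpha=\alpha(N)\ge1$ chosen below, let
$$k=\Big\lfloor\frac\alpha{20\sqrt{\varepsilon\delta}}\Big\rfloor,\qquad m=k^3.$$
If $c_0$ is small, then $k\ge2$ and $20\sqrt{\varepsilon\delta}\le\alpha/k\le40\sqrt{\varepsilon\delta}$. In particular, $m\ge c(\varepsilon\delta)^{-3/2}$.

For $j\in\{0,\dots,k-1\}^3$, put $\varphi_j(x)=\varphi(kx-j)$. These functions have disjoint supports and mean zero, and $\|\varphi_j\|_2^2=1/m$. Define
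$$\rho_t=\rho_0+\frac\alpha k\sum_jt_j\varphi_j,\qquad t\in[-1,1]^m.$$
For small $c_0$, we have $\frac14\le\rho_t\le\frac34$ and $|\nabla\rho_t|\le C\alpha$ on the unit cube. Hence $\rho_t\in K_R$ once $R\ge R_0(N)$.

We claim that
$$\frac{F^\varepsilon(\rho_t)+F^\varepsilon(\rho_{t'})}2-F^\varepsilon(\rho_{(t+t')/2})>2\delta\qquad\text{whenever }|t-t'|_1\ge\frac m2.\tag{17}$$
Let $\sigma,\sigma'$ be the densities of states within $\delta$ of the infimum in (3) for $\rho_t,\rho_{t'}$. Put $\zeta=\rho_t-\sigma$ and $\zeta'=\rho_{t'}-\sigma'$. Use the average of the two states at the midpoint, and apply the parallelogram law to the $L^2$ term of (2). This shows that the left-hand side of (17) is at least
$$\frac1{8\varepsilon}\|\zeta-\zeta'\|_2^2-\delta.\tag{18}$$

Both states have energy at most
$$F(\rho_0)+\frac{C\alpha^2}{\varepsilon k^2}+\delta\le F(\rho_0)+C,$$
a bound independent of $\alpha$. The function $\psi=\sum_j\operatorname{sign}(t_j-t_j')\varphi_j$ satisfies $\|\psi\|_2\le1$. It is the $x_1$-derivative of a compactly supported function bounded by $C/k$. By (1), therefore, $|\langle\psi,\sigma-\sigma'\rangle|\le B_N/k$, where $B_N$ does not depend on $\alpha$. Choose $\alpha=\max\{1,4B_N\}$. Then
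$$\|\zeta-\zeta'\|_2\ge\langle\psi,\zeta-\zeta'\rangle\ge\frac\alpha k\cdot\frac{|t-t'|_1}m-\frac{B_N}k\ge\frac\alpha{4k}\ge5\sqrt{\varepsilon\delta}.$$
So (18) is at least $\frac{17}8\delta$, which proves (17).

For (i), a network of size $S$ depends on $\rho$ only through $a_0,\dots,a_S$. Suppose that $S+1\le m/2$. Consider a vertex $t$ of the polytope
$$\{t\in[-1,1]^m:\langle a_i,\rho_t-\rho_0\rangle=0\text{ for }0\le i\le S\}.$$
At least $m-S-1\ge m/2$ of its coordinates equal $\pm1$. The network takes the same value at $\rho_t$, $\rho_0$ and $\rho_{-t}$, which contradicts (17). Hence $S>m/2-1$.

For (ii), Hoeffding's inequality shows that a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{-1,1\}^m$. A greedy choice thus gives at least $e^{m/8}$ sign vectors with pairwise $\ell^1$ distance at least $m/2$. Suppose that one affine functional attained the maximum $G$ at two of the corresponding densities $\rho_t,\rho_{t'}$. Then
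$$G(\rho_{(t+t')/2})\ge\tfrac12\big(G(\rho_t)+G(\rho_{t'})\big),$$
which again contradicts (17). Hence $M\ge e^{m/8}$. $\square$

### 4.5. Further proofs

*Proof of Proposition 3.6.* Define (15) on the fixed cube $\Lambda$, with the $L^2$ norm and a grid of mesh comparable to $h$ that subdivides $\Lambda$. Step 1 of Lemma 4.2 is now unnecessary, since states of finite energy in $\Lambda$ already satisfy Dirichlet conditions. Step 2 is unchanged. In Step 3 we omit the mollifier. Instead, $\mathcal E(\Gamma)\le f(P\rho)=O(1)$ and (1) give
$$\|\sigma-P\sigma\|_2\le\|\sigma-P\sigma\|_1^{1/4}\|\sigma-P\sigma\|_3^{3/4}=O(h^{1/4}),$$
and the same bound holds for $\rho$. The rest of the proof of Theorem 3.3 is unchanged.

In the proof of Theorem 3.5, take $\rho_0$ supported in $\Lambda$ and replace the unit cube by a small cube inside $\Lambda$. Only the constants change.

Finally, in a Hilbert space the gradient of $F^\varepsilon$ is $1/\varepsilon$-Lipschitz. The supporting hyperplanes at a $\sqrt{2\varepsilon\delta}$-net of $K_R$ therefore give error at most $\delta$. Since $|\nabla\rho|^2=4\rho|\nabla\sqrt\rho|^2$, the set $K_R$ is bounded in $H^1(\Lambda)$. By [5], it has an $\eta$-net in $L^2(\Lambda)$ with at most $\exp(C_{R,\Lambda}\eta^{-3})$ points. Taking $\eta=\sqrt{2\varepsilon\delta}$ completes the proof. $\square$
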